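# SHARP BOUNDS ON THE VALUE OF INCOMPLETE CASES FOR BANDWIDTH SELECTION WITH RESPONSES MISSING AT RANDOM

Claude

*Autonomous unpublished manuscript*

**Abstract:** Cases with a missing response do not enter the likelihood for a regression function, yet it has been suggested that they help in choosing the bandwidth. We determine how much they can help, for normal or binary responses and a scalar covariate. Squared error is integrated against the covariate density, and the regret is the worst-case ratio of the risk to the optimal local linear risk bound for known curvature. The selection probability is at least $\varepsilon$, with $\log(1/\varepsilon)=o(\log n)$, and need not be smooth. The complete cases have a Lipschitz subdensity that is at least $q$. The best constant bandwidth selector has asymptotic regret one if it uses all cases, and an explicit regret of order $\varepsilon^{-4/25}$ if it uses only the complete cases. Over all estimators that use the complete cases and $k$ incomplete cases, the smallest regret is asymptotic to
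$$5\left\{\frac{(1-q)\log(1/\varepsilon)}{10(k+1)}\right\}^{4/5}$$
whenever this quantity diverges. Thus, as $\varepsilon\to0$, a single incomplete case lowers the minimax regret by 43 percent, and order $\log(1/\varepsilon)$ of them are necessary and sufficient to keep it bounded.

*Key words and phrases:* Adaptive estimation, bandwidth selection, complete-case analysis, exact constant, local linear regression, minimax lower bound.

## 1. Introduction

Local polynomial fitting extends readily to responses that are missing at random. One can smooth the complete cases, or impute the missing responses and smooth again; see Chu and Cheng (1995). Chen, Fan, Li and Zhou (2006) developed both approaches for local quasi-likelihood. Their asymptotic results for the two are essentially the same, but imputation did markedly better in their simulations. They attributed this to a better data-driven choice of the bandwidth. They gave no theorem to that effect, and it is not clear whether a better complete-case procedure could close the gap.

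Later optimality theory has mostly favored the complete cases. Efromovich (2011) showed that a complete-case estimator is adaptive and sharp minimax under unweighted integrated squared error. Müller and Schick (2017) proved that complete-case analysis preserves efficiency for characteristics of the conditional distribution. For classification under covariate shift, the minimax lower bounds of Kpotufe and Martinet (2021) hold even with unlimited unlabeled data. In the other direction, Lei, Hu and Lee (2021) used the target covariates to construct minimax linear estimators. Closest to our question are Wang (2023) and Weill and Wang (2026), who tuned kernel ridge estimators by imputing responses at unlabeled covariates. Wang's guarantees are optimal up to logarithmic factors. We know of no earlier bound that determines what such tuning gains over every complete-case method, or how many unlabeled covariates the gain requires.

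Our first aim is to settle the question for the local linear estimator with a constant bandwidth. We weight the squared error by the covariate density, and compare the risk with the bound attained when the curvature is known. We find the exact limiting minimax ratio with and without the incomplete cases.

Our second and main aim is a lower bound for all estimators that see the complete cases and $k$ incomplete cases. It covers variable bandwidths, local likelihood fits of any degree, and any other method. When $\log(1/\varepsilon)$ is large compared with $k+1$ and small compared with $\log n$, the bound is attained, including its constant. The least favorable selection probabilities vary on the scale of the bandwidth, and we show that some such roughness is needed.

Several ideas are borrowed. The logarithmic cost of pointwise adaptation is due to Lepski (1990) and Brown and Low (1996), and exact constants for it to Lepski and Spokoiny (1997). Our variable bandwidth modifies that of Lepski, Mammen and Spokoiny (1997). Pooling over neighboring locations reduces the cost of adaptation (Cai (1999) and Cai and Low (2005)). We pool instead over distant random locations, and use an exchangeability argument of the kind in Haussler, Littlestone and Warmuth (1994). The extremal role of the Epanechnikov kernel is as in Fan (1993). Estimating bias by comparison with an undersmoothed fit is as in Lacour, Massart and Rivoirard (2017) and Wang (2023).

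Section 2 gives the model and the procedures. Section 3 states the results, and Section 4 discusses their scope. All proofs are in the Appendix.

## 2. Model and Methodology

### 2.1. The models

Let $(X_i,Y_i,\delta_i)$, $i=1,\ldots,n$, be i.i.d., with $Y_i$ observed only if $\delta_i=1$. The covariate has density $f$ on $[0,1]$, and $P(\delta=1|X,Y)=\pi(X)$. The function $m(x)=E(Y|X=x)$ is continuously differentiable with values in $[0,1]$. We treat two models together: normal responses with known variance $\sigma^2$, and binary responses, for which we put $\sigma^2=1/4$.

Write $\varphi=\pi f$ and $\bar\pi=\int\varphi$. The law of the complete-case data $(\delta_i,\delta_iX_i,\delta_iY_i)_{i\le n}$ depends only on $(\varphi,m)$. Given these data, the covariates of the incomplete cases are i.i.d. with density $f_0=(f-\varphi)/(1-\bar\pi)$.

To control bias uniformly in $f$, we measure curvature by
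$$M(x)=\sup_{0<|z-x|\le n^{-1/6}}\frac{2|m(z)-m(x)-m'(x)(z-x)|}{(z-x)^2},$$
with $z\in[0,1]$. For a fixed twice continuously differentiable $m$, $M\to|m''|$ uniformly. Fix constants $0<q\le q_1<1$ and $A>0$. Let $\mathcal P(\varepsilon,L)$ be the set of distributions that satisfy the following condition.

**Condition 1.**

(1) $\varphi\ge q$, $\varphi$ has Lipschitz constant at most $A$, and $\bar\pi\le q_1$.

(2) $\pi\ge\varepsilon$.

(3) $\int M^2f\le L^2$.

The bound $\varepsilon=\varepsilon_n$ may be fixed or tend to zero, subject to the next condition.

**Condition 2.** $\limsup\varepsilon_n<q$ and $\log(1/\varepsilon_n)=o(\log n)$.

Procedures may depend on $\sigma$, $q$ and $\varepsilon$, but not on $L$.

### 2.2. Optimal bandwidth and regret

Let $K(u)=0.75(1-u^2)_+$, and let $\hat m_h(x)=\sum_iW_i(x,h)Y_i$ be the local linear estimator computed from the complete cases. This is the complete-case local quasi-likelihood estimator with identity link and constant variance function. Bandwidths range over $I_n=[n^{-1/3},n^{-1/6}]$. To remove boundary effects, put $J=[2n^{-1/6},1-2n^{-1/6}]$ and $\|u\|_w^2=\int_Ju^2w$. The loss is $\|\hat m-m\|_f^2$.

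With $s(h)^2=3\sigma^2/(5qnh)$, the benchmark risk and its minimizer are
$$R(L)=\min_{h>0}\Big\{\frac{L^2h^4}{100}+s(h)^2\Big\}=\frac{L^{2/5}}{20}\Big(\frac{15\sigma^2}{qn}\Big)^{4/5},\qquad h_L=\Big(\frac{15\sigma^2}{qnL^2}\Big)^{1/5}.\tag{2.1}$$
This is the optimal bandwidth (2.13) of Chen, Fan, Li and Zhou (2006), with weight $w=f$ and with the curvature and variance at their bounds. At $h=uh_L$,
$$\frac{L^2h^4}{100}=\frac{u^4}{5}R(L),\qquad s(h)^2=\frac4{5u}R(L).\tag{2.2}$$

If $L$ is known, the complete-case estimator $\hat m_{h_L}$, truncated to $[0,1]$, has risk at most $\{1+o(1)\}R(L)$; see Lemmas 1 and 2. The cost of having to choose the bandwidth is therefore measured by the *regret*
$$\rho(\hat m)=\sup_{1\le L\le n^{1/4}}\ \sup_{P\in\mathcal P(\varepsilon,L)}\frac{E_P\|\hat m-m\|_f^2}{R(L)}.$$
All final estimates below are truncated to $[0,1]$, and are set to $1/2$ if a required quantity is undefined.

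### 2.3. Constant bandwidth selectors

Let $h_0=n^{-1/3}$ and $D_i(x,h)=W_i(x,h)-W_i(x,h_0)$. For a measure $\nu$, estimate the integrated squared bias by
$$\hat B(h;\nu)^2=\Big[\int_J\Big\{(\hat m_h-\hat m_{h_0})^2(x)-\sum_{i:\delta_i=1}D_i(x,h)^2\big(Y_i-\hat m_{h_0}(X_i)\big)^2\Big\}d\nu(x)\Big]_+ .$$
Let $F_n$ put mass $1/n$ at every $X_i$, and let $\Phi_n$ put mass $1/n$ at every $X_i$ with $\delta_i=1$. The selector based on all cases is
$$\hat h_A=\arg\min_{h\in I_n}\{\hat B(h;F_n)^2+s(h)^2\}.$$
It uses the incomplete cases only as points at which fitted values are compared. For $t>0$, a selector based on the complete cases is
$$\hat h(t)=\sup\{h\in I_n:\ \hat B(h';\Phi_n)^2\le t\,s(h')^2\text{ for all }h'\in[h_0,h]\}.$$

### 2.4. A variable bandwidth that uses $k$ incomplete cases

Fix $\gamma\in(0,0.1]$ and let $\mathcal H=\{h_0(1+\gamma)^j:j\ge0\}\cap I_n$. Let $h_-$ be the largest element of $\mathcal H$ not exceeding $\hat h(\varepsilon)$, and put
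$$h_+=\min\{\varepsilon^{-1/5}h_-,\ \hat h(1)\}.$$
For $\mathbf x=(x_0,\ldots,x_k)$, define
$$|u|_{\mathbf x}^2=\frac1{k+1}\sum_{i:x_i\in J}u(x_i)^2,\qquad \tau(h)=(1+\gamma)s(h)\Big\{3+\sqrt{\frac{2\log(h_+/h)}{k+1}}\Big\}.$$
Let $\hat h_{\mathbf x}$ be the largest $h\in\mathcal H\cap[h_-,h_+]$ such that
$$|\hat m_h-\hat m_{h'}|_{\mathbf x}\le\tau(h')\quad\text{for all }h'\in\mathcal H\cap[h_-,h).\tag{2.3}$$
Our estimate at $x$ is $\hat m_{\hat h_{\mathbf x}}(x)$, where $x_0=x$ and $x_1,\ldots,x_k$ are the covariates of the first $k$ incomplete cases. If $k>\lceil\log(1/\varepsilon)\rceil$, we first replace $k$ by $\lceil\log(1/\varepsilon)\rceil$.

## 3. Asymptotic Properties

### 3.1. Constant bandwidths

Let $\rho_A$ be the infimum of $\rho(\hat m_{\hat h})$ over all selectors $\hat h\in I_n$ based on the whole sample. Let $\rho_C$ be the infimum over those based on the complete-case data. Put
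$$\kappa=\varepsilon^{-1/5},\qquad t_*=\frac1{\kappa+\kappa^2+\kappa^3+\kappa^4},\qquad G(\varepsilon)=\frac{4(1+t_*)}{5(4t_*)^{1/5}}.$$

**Theorem 1.** *Under Conditions 1 and 2, $\rho_A\to1$ and $\rho_C/G(\varepsilon)\to1$. These limits are attained by $\hat h_A$ and $\hat h(t_*)$, respectively.*

At $\varepsilon=0.3$, $0.1$, $0.01$ and $0.001$, the values of $G$ are $1.03$, $1.11$, $1.42$ and $1.94$. As $\varepsilon\to0$, $G(\varepsilon)\sim(4^{4/5}/5)\varepsilon^{-4/25}$. So the incomplete cases do improve bandwidth selection at first order, but the minimax gain is modest unless some selection probabilities are small.

### 3.2. Arbitrary estimators

For integers $k=k_n\ge0$, let $\rho_k$ be the infimum of $\rho(\hat m)$ over all estimators based on the complete-case data and the covariates of the first $k$ incomplete cases. Write
$$\Lambda=\frac{\log(1/\varepsilon)}{k+1},\qquad \Gamma=5\Big\{\frac{(1-q)\Lambda}{10}\Big\}^{4/5}.$$

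**Theorem 2.** *Assume Conditions 1 and 2.*

(i) *If $\Lambda\to\infty$, then $\rho_k\ge\{1-o(1)\}\Gamma$.*

(ii) *For all large $n$, the estimator of Section 2.4 has regret at most $(1+\gamma)^7\Gamma+C_\gamma$, where $C_\gamma$ does not depend on $n$, $\varepsilon$ or $k$.*

*Consequently $\rho_k/\Gamma\to1$ when $\Lambda\to\infty$, and $\rho_k$ is bounded if and only if $\log(1/\varepsilon)=O(k+1)$.*

In particular, as $\varepsilon\to0$ no complete-case estimator comes within a constant factor of the regret of the simple selector $\hat h_A$. Also $\rho_1/\rho_0\to2^{-4/5}\approx0.574$, so one covariate without a response changes the leading constant however large the sample is.

The reason is as follows. Suppose that $m$ has a sparse set of small bumps. They should be smoothed away if the nonrespondents are spread evenly, and retained if the nonrespondents lie on them. The complete cases cannot separate these situations, so each bump must be judged on its own evidence. With $k$ incomplete cases, the evidence from $k+1$ bumps can be added.

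This argument needs $\pi$ to vary rapidly. If it does not, a piecewise constant bandwidth removes the loss.

**Theorem 3.** *Let $\varepsilon<q$ be fixed, and add to Condition 1 the requirement that $\pi$ has Lipschitz constant at most $A$. Then $\limsup\rho_0\le1$.*

## 4. Concluding Remarks

The suggestion of Chen, Fan, Li and Zhou (2006) that incomplete cases help through the bandwidth is correct in a minimax sense, and Theorems 1 and 2 give the size of the effect. There is no conflict with the optimality of complete-case methods under a known weight function. Here the loss involves $f$, which the complete cases do not identify.

The results concern the mean function, second-order smoothness and one covariate. The lower bound of Theorem 2 applies to any estimator of $m$, including local logistic fits. We have not derived constants for loss on the scale of a nonlinear link, nor analyzed the two-step imputed estimator itself. The range in which $\varepsilon$ is a negative power of $n$ is not covered.

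## Appendix. Proofs of Theorems 1, 2 and 3

Constants $C$ and terms $o(1)$ are uniform over $1\le L\le n^{1/4}$, $P\in\mathcal P(\varepsilon,L)$ and $h\in I_n$. Constants may depend on $\gamma$. Write $R=R(L)$ and $\zeta_n=n^{-0.41}$. Condition 2 gives $1/\varepsilon=n^{o(1)}$. Hence $n^{o(1)}\zeta_n^2=o(R)$, and $n^{\pm o(1)}h_L\in I_n$ for large $n$.

Put $e_i=Y_i-m(X_i)$ and $\hat m_h-m=b_h+\xi_h$, where $\xi_h=\sum_iW_i(\cdot,h)e_i$. Given the design, the $e_i$ are independent and $Ee^{te_i}\le e^{\sigma^2t^2/2}$ in both models. We use three published inequalities.

(a) An empirical distribution function differs from its mean by more than $y$ in supremum norm with probability at most $2e^{-2ny^2}$ (Massart (1990)).

(b) For a fixed matrix $D$ and $y\ge1$, $P(|e^TDe-Ee^TDe|>y\|D\|_F)\le2e^{-cy}$, where $c>0$ depends only on $\sigma$ (Rudelson and Vershynin (2013)).

(c) If $Z\in\mathbb R^N$ satisfies $Ee^{a^TZ}\le e^{v^2|a|^2/2}$ for all $a$, then $P\{|Z|>v(\sqrt N+\sqrt{2y})\}\le e^{-y}$ (Hsu, Kakade and Zhang (2012)).

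Let $\Omega$ be the event that $\sup_x|\Phi_n[0,x]-\int_0^x\varphi|\le n^{-1/2}\log n$. By (a), $P(\Omega^c)\le2e^{-2\log^2n}$.

**Lemma 1.** *On $\Omega$, for $h'\le h$ in $I_n$ and $x\in[h,1-h]$,*
$$W_i(x,h)=\{1+o(1)\}\frac{\delta_iK_h(X_i-x)}{n\varphi(x)},\tag{A.1}$$
$$|b_h(x)|\le\{1+o(1)\}\frac{M(x)h^2}{10},\qquad |b_h'(x)|\le CM(x)h\quad\text{a.e.},\tag{A.2}$$
*and both $\sigma^2\sum_iW_i(x,h')^2$ and $\sigma^2\sum_i\{W_i(x,h)-W_i(x,h')\}^2$ are at most $\{1+o(1)\}s(h')^2$.*

**Proof.** Let $U_i=(X_i-x)/h$ and $S_j=n^{-1}\sum_i\delta_iK_h(X_i-x)U_i^j$. This is the $\Phi_n$-integral of a function of total variation $O(1/h)$, so $S_j=\varphi(x)\int u^jK+o(1)$. The formula
$$W_i=\frac{\delta_iK_h(X_i-x)(S_2-U_iS_1)}{n(S_0S_2-S_1^2)}$$
gives (A.1). A window contains at most $Cnh$ complete cases, so $W_i$ is Lipschitz in $x$ and $h$ with local constant $C/(nh^2)$.

Let $r_x(z)=m(z)-m(x)-m'(x)(z-x)$. The identities $\sum W_i=1$ and $\sum W_iX_i=x$, and their derivatives in $x$, give
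$$b_h(x)=\sum_iW_ir_x(X_i),\qquad b_h'(x)=\sum_i(\partial_xW_i)r_x(X_i).$$
Since $\int u^2K=1/5$, (A.2) follows. The same total variation argument gives
$$\sum_iW_i(x,h)W_i(x,h')=\{1+o(1)\}\frac{\int K_hK_{h'}}{n\varphi(x)}.$$
The last assertion follows from $\int K_hK_{h'}\ge\int K_h^2=3/(5h)$. ∎

**Lemma 2.** *Let $(\nu,w)$ be $(F_n,f)$, or $(\Phi_n|_T,\varphi1_T)$ for a fixed interval $T$. With probability at least $1-n^{-2}$, for all $h\in I_n$, we have $\sup_J|\xi_h|\le n^{-1/4}$ and*
$$\big|\hat B(h;\nu)-\|b_h\|_w\big|\le\zeta_n,\tag{A.3}$$
$$\|\hat m_h-m\|_w^2=\{1+o(1)\}\|b_h\|_w^2+V_w(h)+o\{s(h)^2\},\tag{A.4}$$
*where $V_w(h)=\int_J\sum_iW_i^2\,\mathrm{Var}(Y_i|X_i)\,w\le\{1+o(1)\}s(h)^2\int w$. Constants may depend on $T$.*

**Proof.** Condition on a design in $\Omega$. If $\nu=F_n$, take $T=[0,1]$ and require also the analogous bound for $F_n$. Each random bound below fails, at fixed $x$ and $h$, with probability $O(e^{-c\log^2n})$. On $\{\max|e_i|\le\log n\}$ all quantities have Lipschitz constants polynomial in $n$. A union bound over a net of polynomial size therefore makes the bounds uniform, up to an additive $n^{-2}$.

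Integration by parts, (A.2) and the Cauchy–Schwarz inequality give
$$\big|\|b_h\|_\nu^2-\|b_h\|_w^2\big|\le\frac{C\log n}{\sqrt n}\int_{T\cap J}(b_h^2+|b_hb_h'|)\le\frac{CLh\log n}{\sqrt n}\|b_h\|_w .$$
Since $Lh\le n^{1/12}$ and $Lh_0^2\le n^{-5/12}$, it follows that
$$\big|\|b_h\|_\nu-\|b_h\|_w\big|+\|b_{h_0}\|_\nu\le Cn^{-5/12}\log n.\tag{A.5}$$

Next let $x\in[n^{-1/6},1-n^{-1/6}]$. Lemma 1 gives $|\xi_h(x)|\le Cn^{-1/3}\log n$. There is a $y$ within $h_0$ of $x$ with $M(y)^2\le CL^2/h_0$. Hence
$$|b_{h_0}(x)|=\Big|\sum_iW_ir_y(X_i)-r_y(x)\Big|\le CLh_0^{3/2}\le Cn^{-1/4}.$$
Thus every squared residual that enters $\hat B$ is within $Cn^{-1/4}\log n$ of $e_i^2$.

An interval of length $2h$ has mass at most $Ch/\varepsilon$ under $\nu$ and under $w$. For either measure, the matrix with entries $\int_JW_iW_j$ has trace at most $C/(nh)$ and row sums at most $C/(n\varepsilon)$. Its operator norm is therefore at most $C/(n\varepsilon)$, and its squared Frobenius norm is at most $C/(n^2h\varepsilon)$. By (b) and the sub-Gaussian tail bound,
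$$\big|\|\xi_h\|_w^2-V_w(h)\big|\le Cs(h)^2\sqrt{h/\varepsilon}\,\log^2n,\qquad \Big|\int_Jb_h\xi_hw\Big|\le C\|b_h\|_ws(h)\sqrt{h/\varepsilon}\,\log n .$$
This proves (A.4).

The matrix $D_{ij}=\int_JD_iD_j\,d\nu$ obeys the same trace and norm bounds with $h_0$ in place of $h$. Put $\beta=\|b_h-b_{h_0}\|_\nu$. Before its positive part is taken, $\hat B^2$ equals
$$\beta^2+2\int_J(b_h-b_{h_0})\sum_iD_ie_i\,d\nu+\sum_{i\ne j}D_{ij}e_ie_j+O(n^{-11/12}\log n).$$
Hence $|\hat B^2-\beta^2|\le\beta a_1+a_2^2$, with $a_1=n^{-1/2+o(1)}$ and $a_2=n^{-5/12+o(1)}$. This implies $|\hat B-\beta|\le a_1+a_2$. Together with (A.5) it gives (A.3), because $5/12>0.41$. ∎

Let $\mathcal E$ be the event that $\Omega$ holds, that $\sup_J|\xi_h|\le n^{-1/4}$ for all $h$, that (A.3) holds for $(\Phi_n,\varphi)$, and that (A.4) holds for $w=f$. It is determined by the complete-case data. Since our estimates are truncated, events of probability $O(n^{-2})$, such as $\mathcal E^c$, add only $o(R)$ to their risk.

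**Lemma 3.** *On $\mathcal E$, for $\varepsilon/4\le t\le1$, we have $\hat h(t)\ge\{1-o(1)\}(4t)^{1/5}h_L$. For $h_0\le h\le\hat h(t)$,*
$$\sqrt\varepsilon\,\|b_h\|_f\le\|b_h\|_\varphi\le\sqrt t\,s(h)+\zeta_n.\tag{A.6}$$

**Proof.** Fix $c<1$ and let $h\le c(4t)^{1/5}h_L$. By (A.2), (2.2) and $\varphi\le f$, we have $\|b_h\|_\varphi\le\{1+o(1)\}c^{5/2}\sqrt t\,s(h)$. Also $\zeta_n=o\{\sqrt t\,s(h)\}$. So (A.3) gives $\hat B(h;\Phi_n)^2\le ts(h)^2$, which proves the first claim. The second follows from (A.3) and $\varepsilon f\le\varphi$. ∎

**Proof of Theorem 1.** Let $\omega(u)=u^4/5+4/(5u)$ and $u_*=(4t_*)^{1/5}$. The function $\omega$ is strictly convex with minimum $\omega(1)=1$. Substitution shows that $\omega(u_*)=\omega(\kappa u_*)=G(\varepsilon)$.

*Upper bounds.* Compare the criterion at $\hat h_A$ and at $h_L$. By (A.2) and (A.3),
$$\{\|b_{\hat h_A}\|_f^2+s(\hat h_A)^2\}^{1/2}\le\{\|b_{h_L}\|_f^2+s(h_L)^2\}^{1/2}+2\zeta_n\le\{1+o(1)\}R^{1/2}.$$
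Now (A.4) gives regret at most $1+o(1)$.

For the complete-case selector put $u=\hat h(t_*)/h_L$. On $\mathcal E$ we have $u\ge\{1-o(1)\}u_*$. By (A.2), (A.4) and (A.6), the loss divided by $R$ is at most
$$\{1+o(1)\}\Big[\frac4{5u}+\min\Big\{\frac{u^4}5,\frac{(\kappa u_*)^5}{5u}\Big\}\Big]+o(1).$$
The bracket equals $\omega(u)$ for $u\le\kappa u_*$, and decreases thereafter. It is thus at most $\{1+o(1)\}G(\varepsilon)$.

*Lower bounds.* Let $U$ be the interval of length $v=\varepsilon/\log n$ centered at $1/2$. Take a smooth $\chi$ supported in $[-1/4,1/4]$ with $q\int\chi''^2=4$, and let
$$m(x)=\tfrac12+v^{3/2}\chi\{(x-\tfrac12)/v\},\qquad\varphi\equiv q.$$
Let the densities $f_1$ and $f_2$ equal $q$ and $q/\varepsilon$ on $U$, and be constant off $U$. Both constants tend to one, so $\pi_j=q/f_j\in[\varepsilon,1]$ for large $n$.

Put $L_j^2=\int M^2f_j$. The function $M$ vanishes off $U$, and $\sup|m'''|=n^{o(1)}$. Hence $L_1\to2$, $L_2^2=L_1^2/\varepsilon$ and $h_{L_2}=h_{L_1}/\kappa$. Taylor expansion and (A.1) give $\|b_h\|_{f_j}^2=\{1+o(1)\}L_j^2h^4/100$. Since $m\to1/2$ uniformly, $V_{f_j}(h)=\{1+o(1)\}s(h)^2$ in both models, and truncation is inactive on $\mathcal E$. So, with probability tending to one,
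$$\|\hat m_h-m\|_{f_j}^2\ge\{1-o(1)\}R(L_j)\,\omega(h/h_{L_j})\quad\text{for all }h\in I_n,\ j=1,2.$$
This gives $\rho_A\ge1-o(1)$.

The complete-case data have the same law for $j=1$ and $j=2$. Because $\omega'(u_*)<0<\omega'(\kappa u_*)$, there is a $\lambda\in(0,1)$ for which $\lambda\omega(u)+(1-\lambda)\omega(\kappa u)$ is minimized at $u_*$. The minimum is $G(\varepsilon)$. Averaging the two risk ratios with these weights gives $\rho_C\ge\{1-o(1)\}G(\varepsilon)$. ∎

**Proof of Theorem 2.** (i) Put $\ell=\log(1/\varepsilon)$. Here $\varepsilon\to0$ and $k+1=o(\ell)$. We may supply the estimator with $k$ independent draws $x_1,\ldots,x_k$ from $f_0$, even if the sample has fewer incomplete cases. It suffices to consider estimators with $\rho(\hat m)\le\Gamma$. Fix $\gamma\in(0,0.1]$ and take $\varphi\equiv q$.

*Step 1: the regression functions.* Let $\psi$ be the convolution of $(1-u^2)_+$ with a smooth symmetric density on $[-\gamma,\gamma]$, whose variance we call $c$. Then $0\le\psi\le1$ and $\int\psi^2\le16/15$. Also $\psi(u)\ge1-c-u^2$, with equality for $|u|\le1-\gamma$. In particular $\psi\ge1-\gamma$ on $[-\gamma,\gamma]$. Define $a,h>0$ by
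$$(1-q)\Big(\frac{2a}{h^2}\Big)^2=\frac1\varepsilon,\qquad\frac{16nqa^2h}{15\sigma^2}=\frac{2(1-\gamma)\Lambda}5.\tag{A.7}$$
Then $h=n^{-1/5+o(1)}$ and $a\to0$. Solving (A.7) and using (2.1),
$$(1-q)a^2=(1-\gamma)^{4/5}\,\Gamma\,R(\varepsilon^{-1/2}).\tag{A.8}$$

Place $N=\lfloor1/(8h)\rfloor$ disjoint cells of length $4h$ in $[1/4,3/4]$, with centers $z_j$. Call $[z_j-\gamma h,z_j+\gamma h]$ the core of cell $j$. Let $r=\lceil\varepsilon/(2\gamma qh)\rceil$, so that $r/N\to0$ and $(k+1)^2/r\to0$. For a set $S$ of at most $r$ cells, put
$$m_S(x)=\tfrac12+a\sum_{j\in S}\psi\{(x-z_j)/h\}.$$

Its curvature $M_S$ is at most twice the uncentered Hardy–Littlewood maximal function of $m_S''$. The $L^2$ maximal inequality gives
$$\int M_S^2\le Crh(a/h^2)^2\le L_1^2$$
for a constant $L_1\ge1$.

On the cores of $S$ we have $M_S\le2a/h^2$. To see this, let $j\in S$, $\Psi(v)=\{m_S(z_j+hv)-1/2\}/a$ and $|u|\le\gamma$. Since $\Psi(v)\ge1-c-v^2$, the remainder $\Psi(v)-\Psi(u)-\Psi'(u)(v-u)$ is at least $-(v-u)^2$, with equality if $|v|\le1-\gamma$. For other $v$ we have $|v-u|\ge0.8$, so the remainder is at most $\gamma+2\gamma|v-u|\le(v-u)^2$.

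*Step 2: two selection mechanisms.* With $f\equiv1$ and $\pi\equiv q$, every $m_S$ gives a member of $\mathcal P(\varepsilon,L_1)$, and $f_0\equiv1$. By (A.8), the risk of $\hat m$ there is at most
$$\Gamma R(L_1)\le C\varepsilon^{1/5}a^2.\tag{A.9}$$

For $|S|=r$, let instead $f_0$ be uniform on the cores of $S$, and $f=q+(1-q)f_0$. The cores have total length at least $\varepsilon/q$, so $\pi=q/f\ge\varepsilon/(\varepsilon+1-q)\ge\varepsilon$. Call this distribution $P_S$. By Step 1 it belongs to $\mathcal P(\varepsilon,L_2)$, where $L_2^2=L_1^2+1/\varepsilon$.

*Step 3: a change of measure.* Draw $S$ uniformly among sets of $r$ cells, draw the data from $P_S$, and draw a further point $x_0$ from $f_0$. The average risk is at least
$$(1-q)E\{\hat m(x_0)-m_S(x_0)\}^2.\tag{A.10}$$
With probability at least $1-(k+1)^2/r$, the points $x_0,\ldots,x_k$ lie in distinct cells. Let $Q_1$ be the joint law conditional on this event, and let $S'$ be $S$ with those $k+1$ cells removed. Define $Q_0$ by keeping the law of $(S',\mathbf x)$ and generating the complete-case data from $m_{S'}$. Let $H=\{|\hat m(x_0)-1/2|>\gamma a\}$.

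Given $S'$, the points lie uniformly in the cores of $k+1$ distinct, uniformly chosen cells outside $S'$. Their joint Lebesgue density is thus at most $\{2\gamma h(N-r)\}^{-(k+1)}\le(5/\gamma)^{k+1}$. Under $Q_0$ they are conditionally independent of the complete-case data, and $m_{S'}(x_0)=1/2$. Markov's inequality and (A.9) give
$$Q_0(H)\le C(5/\gamma)^{k+1}\varepsilon^{1/5}=\exp[-\{1-o(1)\}\ell/5].\tag{A.11}$$

Let $\alpha=1+\gamma$. For one response with mean $1/2+\Delta$ against mean $1/2$, the $\alpha$th moment of the likelihood ratio is
$$1+\{1+o(1)\}\frac{\alpha(\alpha-1)\Delta^2}{2\sigma^2}\qquad(\Delta\to0)$$
in both models. The functions $m_S$ and $m_{S'}$ differ by $k+1$ bumps, so (A.7) gives
$$E_{Q_0}\Big(\frac{dQ_1}{dQ_0}\Big)^\alpha\le\exp\big[\{1+o(1)\}\alpha(\alpha-1)(1-\gamma)\ell/5\big].$$
By Hölder's inequality, (A.11) and $\alpha(1-\gamma)=1-\gamma^2$,
$$Q_1(H)\le\exp\Big[-\frac{\alpha-1}\alpha\{\gamma^2-o(1)\}\frac\ell5\Big]\to0.$$

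Off $H$ we have $|\hat m(x_0)-m_S(x_0)|\ge(1-2\gamma)a$. So (A.10) is at least $\{1-o(1)\}(1-2\gamma)^2(1-q)a^2$. Since $R(L_2)\sim R(\varepsilon^{-1/2})$, (A.8) yields
$$\rho(\hat m)\ge\{1-o(1)\}(1-2\gamma)^2(1-\gamma)^{4/5}\Gamma.$$
As $\gamma$ is arbitrary, (i) follows.

(ii) We may assume $k\le\lceil\ell\rceil$, since $\Gamma$ is bounded at $k=\lceil\ell\rceil$. The probability of fewer than $k$ incomplete cases is then exponentially small in $n$. So we may treat $x_1,\ldots,x_k$ as i.i.d. from $f_0$, independent of the complete-case data. Let $x_0$ be a further independent point, with density either $f_0$ or $\varphi/\bar\pi$. Write $\hat h=\hat h_{\mathbf x}$. Lemma 3 and $4^{1/5}>1+\gamma$ show that, on $\mathcal E$,
$$h_-\ge\varepsilon^{1/5}h_L,\qquad h_+\ge h_L.\tag{A.12}$$

*Step 1: the noise at the selected bandwidth.* We claim that
$$E\{1_{\mathcal E}1_J(x_i)\,\xi_{\hat h}(x_i)^2\}\le CR,\qquad i=0,\ldots,k.\tag{A.13}$$
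Condition on $\mathbf x$ and on a design in $\Omega$. Suppose first that the points are more than $2n^{-1/6}$ apart, so that their noise terms are independent. Let $L^\circ=\max(L,|M|_{\mathbf x})$ and $h^\circ=h_{L^\circ}$. By (A.2) and (2.2), $|b_h|_{\mathbf x}\le s(h^\circ)$ for $h\le h^\circ$.

The values $\hat h>h^\circ/(1+\gamma)$ contribute at most
$$C\sum_{h\in\mathcal H,\ h>h^\circ/(1+\gamma)}s(h)^2\le Cs(h^\circ)^2.$$
If $\hat h=h\le h^\circ/(1+\gamma)$ and $\mathcal E$ holds, then $(1+\gamma)h\le h^\circ\le h_+$, so $(1+\gamma)h$ violates (2.3). Hence, for some $h'\le h$ in $\mathcal H$,
$$|\xi_{(1+\gamma)h}-\xi_{h'}|_{\mathbf x}>(1+\gamma)s(h')\Big\{1+\sqrt{\frac{2\log(h^\circ/h')}{k+1}}\Big\}.$$
By Lemma 1 we may apply (c) with $v^2=(1+\gamma)s(h')^2$ and $y=(1+\gamma)\log(h^\circ/h')$. The displayed event therefore has probability at most $(h'/h^\circ)^{1+\gamma}$. By Hölder's inequality and the sub-Gaussian moments of $\xi_h(x_i)$, these values of $\hat h$ contribute at most
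$$C\sum_{h'\le h^\circ}\ \sum_{h\ge h'}s(h)^2\Big(\frac{h'}{h^\circ}\Big)^{1+\gamma/2}\le Cs(h^\circ)^2,$$
where both sums are over $\mathcal H$. Now $s(h^\circ)^2\le R(L^\circ)$ and $E|M|_{\mathbf x}^2\le CL^2$. Jensen's inequality gives $ER(L^\circ)\le CR$.

If the points are not separated, (A.12) bounds the conditional expectation by $C\varepsilon^{-1/5}R$. This case has probability at most $C(k+1)^2n^{-1/6}/\varepsilon$, and so contributes $o(R)$. This proves (A.13).

*Step 2: the loss under $\varphi$.* Let $x_0$ have density $\varphi/\bar\pi$. Since $\hat h\le\hat h(1)$, (A.2) and (A.6) bound the integrated squared bias on $\mathcal E$ by
$$\sum_{h\in\mathcal H,\ h\le\hat h(1)}\|b_h\|_\varphi^2\le C\sum_{h\in\mathcal H}\big[\min\{s(h)^2,L^2h^4\}+\zeta_n^2\big]\le CR.$$
With (A.13), this gives $E\|\hat m-m\|_\varphi^2\le CR$.

*Step 3: the loss under $f_0$.* Let $x_0$ have density $f_0$. The points are now exchangeable and $\hat h_{\mathbf x}$ is symmetric in them. Therefore
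$$E\{1_{\mathcal E}\|\hat m-m\|_{f_0}^2\}\le E\{1_{\mathcal E}|\hat m_{\hat h}-m|_{\mathbf x}^2\}.\tag{A.14}$$
Fix $h^*\in\mathcal H$ with $h^*\ge h_L$. If $\hat h\le h^*$, apply (A.2) directly. If $\hat h>h^*$, compare $\hat m_{\hat h}$ with the fit at $\max(h^*,h_-)$, using (2.3) and $\log(h_+/h_-)\le\ell/5$. In both cases, on $\mathcal E$,
$$\begin{aligned}|\hat m_{\hat h}-m|_{\mathbf x}\le{}&(1+\gamma)\Big\{\frac{|M|_{\mathbf x}h^{*2}}{10}+s(h^*)\sqrt{2\Lambda/5}\Big\}\\&+4s(h^*)+|b_{h_-}|_{\mathbf x}+|\xi_{\hat h}|_{\mathbf x}+\max_{h\in\mathcal H,\ h\ge h^*}|\xi_h|_{\mathbf x}.\end{aligned}$$

Each term in the second line has second moment at most $CR$ on $\mathcal E$. For the first and the last this follows from $h^*\ge h_L$, and for the third from (A.13). For the second, $h_-$ is independent of $\mathbf x$, and (A.2) and (A.6) with $t=\varepsilon$ give
$$\|b_{h_-}\|_{f_0}^2\le C\|b_{h_-}\|_f^2\le C\min\{s(h_-)^2,L^2h_-^4\}+C\zeta_n^2/\varepsilon\le CR.$$

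Also $(1-\bar\pi)E|M|_{\mathbf x}^2\le L^2$ and $1-\bar\pi\le1-q$. Put $\theta^2=2(1-q)\Lambda/5$. By (A.14) and Minkowski's inequality,
$$\big[(1-\bar\pi)E\|\hat m-m\|_{f_0}^2\big]^{1/2}\le(1+\gamma)\Big\{\frac{Lh^{*2}}{10}+\theta s(h^*)\Big\}+CR^{1/2}.$$
At $h^*=uh_L$ the expression in braces is $(R/5)^{1/2}(u^2+2\theta u^{-1/2})$. Its minimum is $(\Gamma R)^{1/2}$, attained at $u=(\theta/2)^{2/5}$. Take $h^*$ to be the least element of $\mathcal H$ that is at least $h_L\max\{1,(\theta/2)^{2/5}\}$. The right side is then at most $\{(1+\gamma)^3\Gamma^{1/2}+C\}R^{1/2}$. Since $f=\varphi+(1-\bar\pi)f_0$, this and Step 2 prove (ii).

The final assertions follow from (i) and (ii), by letting $\gamma\to0$ and passing to subsequences. ∎

**Proof of Theorem 3.** Divide $[0,1]$ into a fixed number $N$ of equal intervals. On each interval $T$, use the bandwidth in $I_n$ that minimizes $\hat B(h;\Phi_n|_T)^2+\Phi_n(T)s(h)^2$. Put
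$$p_T=\int_T\varphi,\qquad L_T^2=\frac1{p_T}\int_TM^2\varphi+\frac{L^2}N.$$
The ratio $L_T/L$ is bounded away from zero and infinity, so $h_{L_T}\in I_n$. The argument given for $\hat h_A$ shows that
$$E\|\hat m-m\|_{\varphi1_T}^2\le\{1+o(1)\}p_TR(L_T).$$

Let $c_T=\max_T1/\pi$. Then $f\le c_T\varphi\le(1+C/N)f$ on $T$, where $C$ depends only on $A$ and $\varepsilon$. Hence $\sum c_Tp_T\le1+C/N$ and, with a larger $C$, $\sum c_Tp_TL_T^2\le(1+C/N)L^2$. Hölder's inequality gives
$$\sum_Tc_Tp_TR(L_T)\le(1+C/N)R(L).$$
So $\limsup\rho_0\le1+C/N$ for every $N$. ∎
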